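# A one-draw proof that minimal lazy initialization is size-biased

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloem-Reddy et al. showed that a lazy sampler for a discrete random probability measure (RPM) stores only the atoms it has returned if and only if it builds the size-biased version induced by its sample. We give a short, self-contained proof, valid for every discrete RPM with finite or countably infinite support. Counting identifies the order in which a minimal sampler creates atoms. A two-term linear equation, obtained by inspecting only the first draw, then gives the joint law of that order. The proof uses no stopping times, waiting-time series or auxiliary random process.

---

A probabilistic program cannot store all the atoms of a Bayesian nonparametric prior such as the Dirichlet Process (DP), so it creates them on demand. Its memory cost depends on the order of creation. Bloem-Reddy et al. [1, Theorem 1] characterized the programs that waste nothing: they list the atoms in order of appearance in the sample, and this order is size-biased.

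This note reproves that theorem. The original argument follows the sampler from one new atom to the next, and these events occur at random times. We avoid those times by erasing the values already known from the sample and asking what its first entry can be. The proof occupies Appendix A and invokes no earlier result. Two complements, neither used in the proof, show that the theorem is insensitive to the meaning of "lazy" (for infinite support and programs that do not look ahead), and that every size-biased version yields a correct minimal sampler.

## 1 Order of creation and order of appearance

Let $\mathbf P=\sum_{j\in J}P_j\delta_{\Omega_j}$ be a discrete RPM, where $J\subseteq\mathbb N$ may be finite and may be random. After discarding zero weights and merging coincident locations, the $P_j$ are positive and the $\Omega_j$ are distinct. Conditioning on $\mathbf P$ will mean conditioning on the family $(P_j,\Omega_j)_{j\in J}$. A *sample* $\mathbf X$ from $\mathbf P$ is a sequence $X_n=\Omega_{Z_n}$ whose indices $\mathbf Z=(Z_1,Z_2,\dots)$ are, given $\mathbf P$, i.i.d. with law $(P_j)$. Write $S_n=\{Z_1,\dots,Z_n\}$ and $K_n=|S_n|$. Let $\rho$ be the list of distinct values of $\mathbf Z$ in order of first appearance.

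A *size-biased permutation* $\pi$ picks indices without replacement, each time with probability proportional to weight. That is, for distinct $j_1,\dots,j_k\in J$,

$$
\mathbb P[\pi(1)=j_1,\dots,\pi(k)=j_k\mid\mathbf P]=\prod_{i=1}^k\frac{P_{j_i}}{r_i},
\qquad r_i:=1-\sum_{l<i}P_{j_l}.
\tag{1}
$$

A *size-biased version* of $\mathbf P$ is a list of weighted atoms whose first $k$ entries are distributed as $(P_{\pi(i)},\Omega_{\pi(i)})_{i\le k}$, for every $k$. If a list has fewer than $k$ entries, take the whole list.

Now consider a program that returns $X_n$ at step $n$. Let $\sigma$ list, without repetition, the indices of the atoms it creates, in order of creation. The program need not know these indices. Its *initialization* of $\mathbf P$ is $\widehat{\mathbf P}=(P_{\sigma(i)},\Omega_{\sigma(i)})_i$. Let $M_n<\infty$ be the number of atoms created by the end of step $n$, and put $I_n=\{\sigma(1),\dots,\sigma(M_n)\}$, with $I_0=S_0=\varnothing$. An atom must exist before it is returned, so $S_n\subseteq I_n$.

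The initialization is *induced* by $\mathbf X$ if $\sigma=\rho$ a.s. It is *lazy* if the list is extended only as far as is needed to return the sample: a.s., for all $n$,

$$
M_n=\min\bigl\{m: S_n\subseteq\{\sigma(1),\dots,\sigma(m)\}\bigr\}.
\tag{2}
$$

The word "needed" is left informal in [1]. Equation (2) describes both of the samplers used there to introduce laziness, which we now recall.

**Coin-flipping.** Each draw walks along the stick-breaking list of a DP, creating atoms as it reaches them, and stops at the first head in a sequence of coin flips. Thus $M_n$ is the furthest position reached, and (2) holds. The list is a size-biased version of the DP [11]. It is not induced by $\mathbf X$, because $X_1$ may skip the first atom.

**Predictive sampling.** Each draw either returns a stored atom, or creates one atom and returns it. This scheme is lazy and induced; see Section 2.

### 1.1 Minimal initialization

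Following [1], call $\widehat{\mathbf P}$ *minimal with respect to* $\mathbf X$ if, a.s. for all $n$, exactly $K_n$ atoms have been created and each of them has been returned. In symbols, $M_n=K_n$ and $I_n\subseteq S_n$.

**Theorem 1** (Bloem-Reddy et al. [1]). *Let $\mathbf X$ be a sample from a discrete RPM $\mathbf P$. For an initialization $\widehat{\mathbf P}$, the following are equivalent:*

1. *$\widehat{\mathbf P}$ is minimal with respect to $\mathbf X$;*
2. *$\widehat{\mathbf P}$ is lazy, is induced by $\mathbf X$, and is a size-biased version of $\mathbf P$.*

*In that case, the conditional law of $\sigma$ given $\mathbf P$ is (1).*

The proof is in Appendix A. Its only probabilistic calculation is the equation $q_{i-1}=(1-r_i)q_{i-1}+P_{j_i}q_i$, which yields the $i$th factor of (1).

The implication from 1 to 2 assumes nothing about laziness, so it holds however "needed" is read. For the converse, one might allow a program to need atoms for internal reasons, in violation of (2). The next result, proved in Appendix B, addresses that reading. Say that a program *does not look ahead* if, for each $n$, the index $Z_{n+1}$ has law $(P_j)$ given $\mathbf P$ and the record

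$$
H_n=(Z_1,\dots,Z_n;\ \sigma(1),\dots,\sigma(M_n)).
$$

**Proposition 1.** *Suppose that $\mathbf P$ has infinitely many atoms a.s. and that the program does not look ahead. Then an initialization induced by $\mathbf X$ is minimal, without any assumption of laziness.*

### 1.2 Related work

**The original proof.** In [1, Appendix A], one direction describes the predictive sampler and asserts that its output has the right law. The other argues by contradiction. It introduces unknown selection probabilities for a competing scheme, identifies them for the first atom, and indicates that the reasoning repeats whenever a new atom is required. Our proof needs no construction of a sampler and no competing scheme, and it treats all positions in the list with the same equation.

**Order of appearance.** It is classical that $\rho$ has law (1). The terminology is due to Patil and Taillie [8]; see [5; 12] for the history. De Blasi and Gil-Leyva [2, Theorem 1] prove the fact within a broader description of species sampling sequences, building on Pitman [10].

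One standard derivation regards the removal of duplicates as repeated rejection sampling [6]. It sums over the waiting time for an unseen value, as in the usual analysis of rejection [3], and applies this conditionally at each discovery time. Another orders the atoms by independent exponential clocks [9; 12, Proposition 5]. It uses memorylessness, together with a Poisson embedding to connect the clocks to the sample. The derivation in Appendix A uses only that $Z_1$ has law $(P_j)$ and that $(Z_2,Z_3,\dots)$ is a copy of $\mathbf Z$ independent of $Z_1$.

**First-step analysis.** Conditioning on the first trial is a textbook device, familiar from the gambler's ruin problem [4, Chapter XIV]. We claim neither that device nor the law of $\rho$ as new. The contribution is the resulting short and complete proof of Theorem 1.

## 2 A minimal sampler from any size-biased version

Theorem 1 concerns programs whose output is a sample from $\mathbf P$. To see that minimal programs exist, suppose that a size-biased version $(\widetilde P_i,\widetilde\Omega_i)_i$ can be generated one entry at a time. Start with an empty memory. When $k$ atoms are stored, use fresh randomness to make one of the following choices:

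- with probability $\widetilde P_i$, for each $i\le k$, return $\widetilde\Omega_i$;
- with probability $1-\sum_{i\le k}\widetilde P_i$, create entry $k+1$ and return $\widetilde\Omega_{k+1}$.

**Proposition 2.** *Given a size-biased version of a discrete RPM $\mathbf P$, this program can be realized so that its output $\mathbf X$ is a sample from $\mathbf P$. Its initialization is minimal with respect to $\mathbf X$.*

The proof, a single cancellation, is in Appendix B.

**Related work.** This prediction rule comes from Pitman [10]; see also [2]. Lomelí et al. [7] create size-biased weights on demand within an MCMC sampler, and [1] uses the rule for Sequential Monte Carlo. We include its verification for completeness.

## A Proof of the theorem

*Proof of Theorem 1.* If $\sigma=\rho$, the first $K_n$ entries of $\sigma$ form the set $S_n$. Laziness (2) then gives $M_n=K_n$ and $I_n=S_n$, so the initialization is minimal.

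Conversely, minimality gives $I_n=S_n$ for all $n$, and hence (2). Step $n$ creates exactly $S_n\setminus S_{n-1}$, which is $\{Z_n\}$ if that index is new and is empty otherwise. Therefore $\sigma=\rho$.

It remains to show that $\rho$ has law (1). Condition on $\mathbf P$ and fix distinct $j_1,\dots,j_k\in J$. For $0\le i\le k$, let $q_i$ be the probability that $\mathbf Z$ has the following property.

> $E_i$: once all occurrences of $j_1,\dots,j_i$ are erased, the list of distinct values in order of appearance begins with $j_{i+1},\dots,j_k$.

Then $q_k=1$, and $q_0$ is the probability that $\rho$ begins with $j_1,\dots,j_k$. For $1\le i\le k$, the sequence $\mathbf Z$ has property $E_{i-1}$ in exactly two disjoint cases:

- $Z_1\in\{j_1,\dots,j_{i-1}\}$ and $(Z_2,Z_3,\dots)$ has property $E_{i-1}$;
- $Z_1=j_i$ and $(Z_2,Z_3,\dots)$ has property $E_i$.

Since $(Z_2,Z_3,\dots)$ is a copy of $\mathbf Z$ independent of $Z_1$,

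$$
q_{i-1}=(1-r_i)\,q_{i-1}+P_{j_i}\,q_i .
$$

As $r_i\ge P_{j_i}>0$, this says that $q_{i-1}=(P_{j_i}/r_i)\,q_i$. Hence $q_0=\prod_{i=1}^kP_{j_i}/r_i$, which is (1). Thus $\sigma=\rho$ has the same conditional law as $\pi$, and averaging over $\mathbf P$ shows that $\widehat{\mathbf P}$ is a size-biased version. □

## B Proofs of the complements

*Proof of Proposition 1.* Condition on $\mathbf P$ and fix $n$. The record $H_n$ takes countably many values. Suppose that a value with $M_n>K_n$ has positive probability. For this value, $\sigma(K_n+1)\in I_n$, and since $J$ is infinite we may fix $j\in J\setminus I_n$. Given the record, $Z_{n+1}=j$ with probability $P_j>0$. On that event,

$$
\rho(K_n+1)=j\ne\sigma(K_n+1),
$$

which contradicts $\sigma=\rho$ a.s. So $M_n\le K_n$ a.s. Together with $S_n\subseteq I_n$, this gives $I_n=S_n$. □

Neither hypothesis of Proposition 1 can be omitted. If $\mathbf P$ has two atoms, a program can create both at step 1, starting with the one it returns. A program that looks ahead can take $\sigma=\rho$ and $M_n=K_{n+1}$, even when the support is infinite. Both initializations are induced, and neither is minimal.

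*Proof of Proposition 2.* The joint law of the list and the output depends only on the law of the list. We may therefore take $(\widetilde P_i,\widetilde\Omega_i)=(P_{\pi(i)},\Omega_{\pi(i)})$, with $\pi$ as in (1).

Condition on $\mathbf P$ and fix $z_1,\dots,z_n\in J$. Let $j_1,\dots,j_k$ be their distinct values in order of appearance, and let $R$ be the set of positions $t$ at which $z_t$ repeats an earlier value. The first $n$ returned indices are $z_1,\dots,z_n$ exactly when $\pi$ begins with $j_1,\dots,j_k$ and the program makes the one matching sequence of choices. That sequence creates an atom at each position outside $R$ and reuses atom $z_t$ at each $t\in R$. Given such a $\pi$, these choices have probability $\prod_{i\le k}r_i\prod_{t\in R}P_{z_t}$. By (1),

$$
\mathbb P[Z_1=z_1,\dots,Z_n=z_n\mid\mathbf P]
=\prod_{i=1}^k\frac{P_{j_i}}{r_i}\ \prod_{i=1}^k r_i\ \prod_{t\in R}P_{z_t}
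=\prod_{t=1}^nP_{z_t}.
$$

Hence $\mathbf X$ is a sample from $\mathbf P$. Each atom is returned in the step that creates it, so $I_n=S_n$ and the initialization is minimal. □
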